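# How Many Propensity Features Does a Structured Treatment Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

Propensity features replace the conditional density of a structured treatment by regressions of a few treatment features on the covariates. We ask how many such regressions, each of accuracy $\epsilon$, it takes to remove confounding bias. We show that (i) for effects shared across covariates, the problem is equivalent to statistical query learning of the treatment features at tolerance $\epsilon^2$, (ii) for arbitrary product effects, logarithmically many rounds of a damped alternating fit give bias $O(\epsilon)$, and (iii) improving on this can require exponentially many regressions, even for a rank-one effect. The $n^{-1/4}$ quasi-oracle guarantee therefore fails for learned features, for every estimator that calls a black-box regression learner polynomially often. We determine the optimal bias up to constants for categorical, smooth and combinatorial treatments.

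## 1 Introduction

Estimating conditional average treatment effects (CATEs) from observational data usually involves a model of treatment assignment. When the treatment is a molecule or a text, fitting this model is a hard density estimation problem. Kaddour, Zhu, Liu, Kusner and Silva [15] avoid it by writing the effect as a product $g(X)^\top h(T)$. Their generalized Robinson decomposition has only two nuisances: the mean outcome $m(x)$ and the *propensity features* $e^h(x)=\mathbb E[h(T)\mid X=x]$. For a fixed finite basis, they prove that nuisance errors of order $n^{-\kappa}$, $\kappa>1/4$, preserve the oracle rate.

Their algorithm, Structured Intervention Networks (SIN), also learns $h$, and keeps refitting $e^h$ as $h$ changes. This introduces a resource that plays no role for binary treatments: the number of features whose propensity gets fitted. Does it suffice to fit the features visited during training? Could a better choice of features do more?

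We answer these questions for all estimators that have the data, unlimited computation, and $q$ calls to a regression learner of accuracy $\epsilon$. Our results are:

- **An equivalence with statistical queries (Theorem 1).** For every feature class, the error is at least that of a statistical query learner with tolerance of order $\epsilon^2$ and an initial guess of accuracy of order $\epsilon$. For shared effects on finite treatment spaces, the converse holds as $n\to\infty$.
- **An estimator with a finite-sample guarantee (Theorem 2).** A damped alternation converges globally over any class of product effects, convex or not. A second stage spends the remaining calls on reducing its bias.
- **Optimal biases (Theorem 3).** For $K$ treatments and $q\ge\epsilon^{-3}$, the bias is of order $\min\{\epsilon,\epsilon^2\sqrt{1+K/\log q}\}$. For $s$-smooth features on $[0,1]^D$ with $s<D/2$, polynomially many calls cannot beat $\epsilon$. For a class of small networks on $\{0,1\}^D$, neither can $2^D\epsilon^8$ calls.

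## 2 Related Work

The nearest results are the structure-agnostic lower bounds initiated by Balakrishnan, Kennedy and Wasserman [1]. For scalar treatments these have been developed in [13], and sharpened for learners given as hypothesis classes in [10, 12]. Kramer, Kennedy and Opper [18] obtain optimal rates for many treatments under sparsity. In these works, either the treatment is scalar or an accurate fit of the entire propensity is supplied. Bias of second order is then attainable.

We assume accuracy only one regression at a time. The optimal bias then depends on the feature class and the number of calls, and it can be of first order. To our knowledge, neither this dependence nor its link to statistical queries has been identified before. Appendix A covers further work and the origins of our techniques.

## 3 Preliminaries

### 3.1 Product Effects

We observe $n$ independent copies of $(X,T,Y)$, with $X\in[0,1]^{d_x}$, $T\in\mathcal T$ and $|Y|\le2$. Let $\pi$ be a known probability measure on $\mathcal T$, such as the uniform distribution on a library of molecules. Write $\langle\cdot,\cdot\rangle$ for the inner product of $L^2(\pi)$, and $L^2_0$ for its subspace of centered functions. We assume unconfoundedness, so that CATEs are differences of values of $\mathbb E[Y\mid X,T]$.

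**Assumption 1 (Overlap).** Given $X=x$, the treatment has a density $p(t\mid x)\in[\Gamma^{-1},\Gamma]$ with respect to $\pi$, for a known $\Gamma\ge2$.

Fix a *feature class* $\mathcal H\subset L^2_0$ of functions bounded by $1$. Fix also an *effect class* $\mathcal F\supseteq\mathcal H$, each of whose members comes with a representation

$$f(x,t)=\sum_{i=1}^d g_i(x)h_i(t),\qquad h_i\in\mathcal H,\qquad \sup_x\sum_{i}|g_i(x)|\le1 .$$

**Assumption 2 (Product effect).** $\mathbb E[Y\mid X,T]=\mu(X)+f^*(X,T)$ for some $f^*\in\mathcal F$ and some function $\mu$.

The CATE is $f^*(x,t')-f^*(x,t)$. When $\mathcal F=\mathcal H$, we say that the effect is *shared*.

Let $\|\cdot\|$ be the norm of $L^2(P_X\otimes\pi)$. For $\widehat f$ centered in $t$, the quantity $2\|\widehat f-f^*\|^2$ is the unweighted CATE error (UPEHE) of [15], averaged over treatment pairs.

Write $m(x)=\mathbb E[Y\mid X=x]$ and $e^f(x)=\mathbb E[f(X,T)\mid X=x]$. The generalized Robinson decomposition [15, 21] reads
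$$\mathbb E[Y-m(X)\mid X,T]=f^*-e^{f^*}.$$
Let $\|\cdot\|_P$ be the $L^2$ norm under the joint law of $(X,T)$, and put $\rho(f)=\|f-e^f\|_P$. If $f$ is centered in $t$, overlap gives

$$\Gamma^{-1}\|f\|^2\le\rho(f)^2\le\|f\|_P^2\le\Gamma\|f\|^2. \tag{1}$$

Moreover, $\rho(f)\le\|f-v\|_P$ for every function $v$ of $x$ alone.

### 3.2 Plug-in Estimators

An *$\epsilon$-accurate regression oracle* supplies $\widehat m$ with $\|\widehat m-m\|_\infty\le\epsilon$, and answers two kinds of call.

- A *feature call* submits $\phi\in L^2(\pi)$. It returns $\widehat e^{\,\phi}$ with $\|\widehat e^{\,\phi}-e^\phi\|_\infty\le\epsilon\|\phi\|$.
- A *pseudo-outcome call* submits a function $\psi(x,t,y)\in[-1,1]$. It returns a function within $\epsilon$ of $\mathbb E[\psi\mid X]$ in $L^2(P_X)$.

The oracle is a fixed measurable map, independent of the sample, like a learner trained on a separate fold. It need not be linear in $\phi$. A linear oracle would amount to an $\epsilon$-accurate conditional density estimate, which is what propensity features are meant to avoid.

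A *plug-in estimator with budget $q$* is any randomized procedure that sees the sample and $\widehat m$, makes at most $q$ adaptive calls, and outputs $\widehat f$. If each update of the propensity features in SIN is idealized as an accurate fit, then SIN makes $d$ feature calls per update. Our upper bounds use only feature calls, and our lower bounds allow both kinds.

**Definition 1.** $M_n(\mathcal F;\epsilon,q)$ is the infimum of all $r$ for which some plug-in estimator with budget $q$ satisfies $\|\widehat f-f^*\|\le r$ with probability at least $3/4$. This must hold for every law satisfying Assumptions 1–2 and every $\epsilon$-accurate oracle. The *optimal bias* is $M_\infty=\inf_nM_n$.

Throughout, $\epsilon\le\epsilon_0$ for a small constant $\epsilon_0$. Unless stated otherwise, $\epsilon_0$ and the constants $C$ depend only on $\Gamma$.

## 4 Debiasing as Statistical Query Learning

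### 4.1 The Query Problem

We use correlational statistical queries [16, 3] with a warm start. A learner seeks an unknown $h\in\mathcal H$ and is given a function $c_0$ with $\|c_0-h\|_\infty\le a$. It adaptively submits at most $Q$ unit vectors $\phi\in L^2(\pi)$. For each, it receives a number within $\theta$ of $\langle h,\phi\rangle$.

**Definition 2.** $S(\mathcal H;a,\theta,Q)$ is the infimum of all $r$ for which some randomized learner achieves $\|\widehat h-h\|\le r$ with probability at least $3/4$. This must hold for every $h$, every warm start, and every admissible answering rule, which may depend on earlier queries.

This problem involves no covariates, no confounding and no samples.

### 4.2 The Equivalence

**Theorem 1.** *Let $q,Q\ge1$.*

*(a) For all $\mathcal H$, $\mathcal F$ and $n$,*
$$M_n(\mathcal F;\epsilon,q)\ \ge\ \tfrac13\,S\big(\mathcal H;\ \epsilon/8,\ \epsilon^2/16,\ q\epsilon^{-5}\big).$$

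*(b) If $\mathcal T$ is finite, then for all $\mathcal H$,*
$$M_\infty\big(\mathcal H;\epsilon,\,CQ\log(1/\epsilon)\big)\ \le\ 3\,S\big(\mathcal H;\ C\epsilon,\ C\epsilon^2,\ Q\big).$$

*(Proof in Appendix B.)*

For shared effects, the two bounds match up to constants in the accuracies and a factor polynomial in $1/\epsilon$ in the budget.

Part (a) rests on a way of masking an effect. Let $\sigma(x)\in\{\pm1\}$ oscillate too finely to be learned from the sample. Take $\delta=\epsilon/2$ and $|h|\le\delta/2$, and set
$$p(t\mid x)=1+\sigma(x)h(t)/\delta,\qquad \mu(x)=-\delta\sigma(x).$$
Confounding then cancels the effect $h$ exactly, and the data look like a randomized trial with no effect. The propensity feature of $\phi$ differs from a constant by only $\sigma\langle h,\phi\rangle/\delta$. A constant fit is therefore accurate unless $|\langle h,\phi\rangle|>\epsilon^2\|\phi\|/2$. To discover the effect, the estimator must guess a feature correlated with it, with no help from the sample.

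## 5 A Two-Stage Estimator

We now allow heterogeneous effects and finite samples. Let $r_n\in[n^{-1/2},1]$ be such that $\mathcal F$ has a sup-norm $r_n$-net $\mathcal F_0\subset\mathcal F$ with $\log|\mathcal F_0|\le nr_n^2$. This is the usual least-squares rate for $\mathcal F$, and we call it the *oracle rate*.

Let $V\subset L^2_0$ be a space of dimension $K$ such that each $h\in\mathcal H$ has an approximant $h^V\in V$ with $\|h-h^V\|_\infty\le w$. Fix an integer $k\ge1$.

### 5.1 Training Algorithm

**Stage 1 (damped alternation).** Set
$$\eta=\Gamma^{-2},\qquad L=\big\lceil(4/\eta)\log\min\{1/\epsilon,\sqrt n\}\big\rceil,\qquad f_0=0,\qquad v_0=0.$$
For $j=0,\dots,L-1$:

1. On $n_j=\lfloor n/(4(L-j)^2)\rfloor$ fresh observations, find $\widetilde f=\sum_ig_ih_i\in\mathcal F_0$ minimizing
$$\sum\big(Y-\widehat m+v_j-(1-\eta)f_j-\eta\widetilde f\,\big)^2 .$$
2. Call the oracle on $h_1,\dots,h_d$, and set
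$$f_{j+1}=(1-\eta)f_j+\eta\widetilde f,\qquad v_{j+1}=(1-\eta)v_j+\eta\sum_ig_i\,\widehat e^{\,h_i}.$$

This stage uses fewer than $n/2$ observations.

**Stage 2 (correction).** Split $V$ into $\lceil K/k\rceil$ orthogonal blocks of dimension at most $k$. In each block, call the oracle on a $1/2$-net of the unit sphere with at most $5^k$ points.

For each $x$ and each block, take the element of least norm whose inner product with every net point $\phi$ is within $\epsilon$ of $\widehat e^{\,\phi}(x)$. Let $\widehat p_x\in V$ be the sum of these elements, and define $\widehat e[f](x)=\langle f(x,\cdot),\widehat p_x\rangle$.

Form $\mathcal F_0^V$ from $\mathcal F_0$ by replacing every feature $h$ with $h^V$. On the remaining observations, compute
$$\widehat f=\operatorname*{argmin}_{f\in\mathcal F_0^V}\ \sum\big(Y-\widehat m+v_L-f+\widehat e[f-f_L]\big)^2 .$$

### 5.2 Error Bound

**Theorem 2.** *For every effect class $\mathcal F$:*

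*(a) If $q\ge Cd\log(1/\epsilon)$, then $M_n(\mathcal F;\epsilon,q)\le C(r_n+\epsilon)$.*

*(b) If $q\ge Cd\log(1/\epsilon)+\lceil K/k\rceil5^k$, then*
$$M_n(\mathcal F;\epsilon,q)\le C\Big(r_n+w+\epsilon^2\sqrt{\lceil K/k\rceil}\Big).$$

*(Proof in Appendix C.)*

On a finite treatment space we may take $V=L^2_0$ and $k=K$. An unlimited budget thus always gives error $O(r_n+\epsilon^2)$. Any larger bias is caused by the number of calls.

## 6 Optimal Bias in Three Settings

In each setting, $\pi$ is uniform.

| | $\mathcal T$ | Feature class $\mathcal H$ | $B(\epsilon,q)$ |
|---|---|---|---|
| (i) | $K\ge2$ labels | all centered functions bounded by $1$ | $\min\{\epsilon,\ \epsilon^2\sqrt{1+K/\log q}\}$ |
| (ii) | $[0,1]^D$ | centered functions in the unit Hölder ball of order $s$ | $\min\{\epsilon,\ \epsilon^2+(\epsilon^4/\log q)^{s/(2s+D)}\}$ |
| (iii) | $\{0,1\}^D$ | $\alpha\chi_I$, with $\alpha\in[-1,1]$ and $I\ne\emptyset$ | $\epsilon$, provided $q\le2^D\epsilon^8$ |

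Here $\chi_I(t)=(-1)^{\sum_{i\in I}t_i}$ for $I\subseteq\{1,\dots,D\}$.

**Theorem 3.** *Let $q\ge\epsilon^{-3}$. In each setting, for every effect class $\mathcal F$ and every $n$,*
$$C^{-1}B(\epsilon,q)\ \le\ M_n(\mathcal F;\epsilon,q)\ \le\ C\big(r_n+B(\epsilon,q)\big).$$
*Here $C$ and $\epsilon_0$ depend on $\Gamma$ and $d$, and in setting (ii) also on $s$ and $D$. (Proof in Appendix D.)*

The complexity of the covariate factors $g_i$ enters only through $r_n$. The bias is determined by the treatment features.

**Categorical treatments.** For fixed $K$ the bias is of order $\epsilon^2$, in agreement with [15]. Obtaining this order uniformly in $K$ requires $\log q\gtrsim K$.

**Smooth treatments.** Take $\mathcal F=\mathcal H$ and put $\gamma=s/(2s+D)$. The Hölder ball has sup-norm entropy $O(r^{-D/s})$ at scale $r$ [23, Theorem 2.7.1], so we may take $r_n\asymp n^{-\gamma}$. The last term of $B$ is this same rate evaluated at sample size $\epsilon^{-4}\log q$.

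Let $\epsilon=n^{-\kappa}$. With an unlimited budget, the oracle rate is attainable exactly when $\kappa\ge\gamma/2$. This is the product rule familiar from binary treatments [17]. With a budget polynomial in $n$, it is attainable exactly when
$$\kappa\ge\min\{\gamma,\,1/4\}.$$
If $s<D/2$, then $\gamma<1/4$, and no polynomial budget improves on the order of the bias of Stage 1.

**Combinatorial treatments.** Think of $t$ as a molecule built from a scaffold and $D$ optional labeled substituents. Each $\chi_I$ is computed by sum pooling followed by $O(D)$ ReLU units.

Take $\mathcal F=\mathcal H$ and $D=\lceil\log^2n\rceil$, so that $r_n=O(n^{-1/2}\log n)$. Let $\epsilon=n^{-\kappa}$ with $1/4<\kappa<1/2$. The effect has rank one, overlap holds, and every nuisance fit beats $n^{-1/4}$. Still, every plug-in estimator with a polynomial budget has worst-case error of order at least $n^{-\kappa}$.

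The exponential threshold is of the right size. Querying every $\chi_I$ and returning a consistent member of $\mathcal H$ gives $S\le2\sqrt2\,\theta$. By Theorem 1(b), $C2^D\log(1/\epsilon)$ calls therefore give bias $O(\epsilon^2)$.

## 7 Limitations and Future Work

The lower bounds concern guarantees that rest only on the accuracy of the regressions. They do not cover estimators that know a function class containing the nuisances, or that differentiate through the regression learner.

The general converse, Theorem 1(b), is proved for shared effects and needs a sample size that depends on $\mathcal T$ and $\pi$. Theorem 2 has neither restriction. It does use sup-norm accuracy and exact least squares over a net, and it does not analyze gradient descent. A finite-sample characterization for every effect class remains open. We report no experiments.

## 8 Conclusion

The propensity features of the representations visited during a damped alternation suffice for first-order bias. Going further requires solving a statistical query problem over the feature class, because confounding can hide an effect along any feature that has not been fitted. For rich feature classes, this search is the cost of not estimating the treatment density.

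## A Other Related Work

**Orthogonal learning.** Second-order guarantees for supplied nuisance estimates appear in [5, 9, 17, 19], and for continuous treatments in [24]. Su et al. [22] give a second-order expansion with a learned treatment embedding. The embedding error remains a term in their expansion, and for observational data they estimate the whole propensity.

**Borrowed techniques.** Hiding confounding in fine random signs goes back to [20] and underlies [1]. Updating a reference function whenever a query contradicts it is used in [6, 11]. The orthogonality bound for parities is from [2, 16]. Recovering a vector from inexact linear queries is studied in [7, 8]. Stage 1 combines the alternation of [15] with backfitting [4] and relaxed greedy steps [14].

## B Proof of Theorem 1

### B.1 From an estimator to a query learner

Set $a=\epsilon/8$, $\theta=\epsilon^2/16$ and $\delta=\epsilon/2$. Fix $r>M_n(\mathcal F;\epsilon,q)$ and an estimator achieving error $r$. By clipping, we may assume $|\widehat f|\le1$.

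For $c\in L^2_0$ with $|c|\le1$, define a law $P_c$ as follows. The covariate $X$ is uniform, $T\sim\pi$ is independent of $X$, and $Y\in\{\pm2\}$ has conditional mean $c(T)$.

A *run at $c$* executes the estimator on a simulated sample from $P_c$, with $\widehat m=0$ and all calls answered exactly under $P_c$. Its output is $\widehat h=\int\widehat f(x,\cdot)\,dx$. A run is defined whether or not $c\in\mathcal H$. For a pseudo-outcome $\psi$, put $\psi_x(t)=\mathbb E_{P_c}[\psi\mid X=x,T=t]$.

Fix $h\in\mathcal H$ such that $b=h-c$ satisfies $|b|\le\delta/2$. Call a function $\phi$ *blind* if $|\langle b,\phi\rangle|\le3\theta\|\phi\|$. Call a run *blind* if both of the following hold:

- $c$ and all feature calls of the run are blind;
- for each pseudo-outcome call, $\psi_x$ is blind for all $x$ outside a set of measure at most $\epsilon^2/4$.

**Lemma 1.** *The probability that a run is blind and has $\|\widehat h-h\|>r$ is at most $1/4$.*

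*Proof.* We may assume that $c$ is blind. Divide the covariate space into $J$ cells of equal volume, and let $\sigma(x)\in\{\pm1\}$ be constant on cells. Define a law $P_\sigma$ with $X$ uniform, $Y\in\{\pm2\}$, and
$$p(t\mid x)=1+\sigma(x)b(t)/\delta,\qquad \mathbb E[Y\mid X,T]=h(T)-\delta\sigma(X).$$
Since $b$ is centered and $p\in[1/2,3/2]$, this law satisfies Assumptions 1–2 with $f^*=h$.

With respect to $\pi\otimes\mathrm{Unif}\{\pm2\}$, the conditional density of $(T,Y)$ is
$$\Big(1+\frac{\sigma b}\delta\Big)\Big(1+\frac{y(h-\delta\sigma)}4\Big)=1+\frac{yc}4+\sigma\Big[\frac b\delta\Big(1+\frac{yc}4\Big)+\frac y4\Big(\frac{b^2}\delta-\delta\Big)\Big]. \tag{2}$$
The term $1+yc/4$ is the density under $P_c$. Note that $3\theta/\delta=3\epsilon/8$ and $|b^2/\delta-\delta|\le\delta$.

We check that every answer in a blind run is admissible under $P_\sigma$.

- *Mean outcome.* We have $m=\sigma(\langle b,c\rangle/\delta+\|b\|^2/\delta-\delta)$. Hence $|m|\le3\epsilon/8+\epsilon/2<\epsilon$.
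- *Feature calls.* We have $|e^\phi-\int\phi\,d\pi|=|\langle b,\phi\rangle|/\delta\le\epsilon\|\phi\|$.
- *Pseudo-outcome calls.* The two conditional means at $x$ differ by at most $|\langle b,\psi_x\rangle|/\delta+\delta/2$. The first term is at most $3\epsilon/8$ when $\psi_x$ is blind, and at most $1/2$ always. The $L^2$ difference is thus at most $3\epsilon/8+\epsilon/4+\epsilon/4<\epsilon$.

Give $P_\sigma$ the oracle that returns the $P_c$-answer whenever it is admissible, and the exact answer otherwise. Let $E$ be the set of samples and random seeds for which the run with $P_c$-answers is blind and has $\|\widehat h-h\|>r$. This set does not depend on $\sigma$.

On $E$, induction over the calls shows that the estimator behaves identically with this oracle. It then fails, because $\|\widehat f-h\|\ge\|\widehat h-h\|$ by Jensen's inequality. So $E$ has probability at most $1/4$ under every $P_\sigma^n$.

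Now draw the cell signs independently and uniformly. If $X_1,\dots,X_n$ lie in distinct cells, averaging (2) over the signs gives exactly the conditional law under $P_c^n$. Hence $E$ has probability at most $1/4+\binom n2/J$ under $P_c^n$. Let $J\to\infty$. ∎

**The learner.** Given the warm start $c_0$, let
$$\mathcal C=\{c\in L^2_0:\ |c|\le1,\ |c-c_0|\le a\}.$$
This closed convex set contains $h$, and each of its members satisfies $|h-c|\le2a=\delta/2$. Start from any $c\in\mathcal C$.

Each *phase* performs $R=\lceil32\log(68/\epsilon^2)\rceil$ independent runs at $c$. For each run, the learner forms a test list containing:

- the function $c$;
- the feature calls of the run;
- for each pseudo-outcome call, the functions $\psi_x$ at $R'=\lceil9/\epsilon^2\rceil$ independent uniform points $x$.

It normalizes each nonzero listed function to a unit vector $\phi$ and queries it. An *alarm* occurs if the answer differs from $\langle c,\phi\rangle$ by more than $2\theta$. A function that is not blind always causes an alarm.

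At the first alarm, the learner replaces $c$ by the projection of $c\pm\theta\phi$ onto $\mathcal C$, using the sign of the discrepancy, and begins a new phase. If a phase has no alarm, it returns a run output lying within $2r$ of more than half of that phase's outputs, or $0$ if there is none.

**Number of queries.** An alarm implies $\pm\langle h-c,\phi\rangle>\theta$, so the update decreases $\|h-c\|^2$ by more than $\theta^2$. Initially $\|h-c\|^2\le\epsilon^2/16$. There are therefore at most $17/\epsilon^2$ phases. For small $\epsilon$, the number of queries is at most
$$17\epsilon^{-2}R(1+qR')\le q\epsilon^{-5}.$$

**Correctness.** Call a run *misleading* if its whole test list is blind and $\|\widehat h-h\|>r$. A run that is not blind has an entirely blind list with conditional probability at most $(1-\epsilon^2/4)^{R'}\le e^{-9/4}<1/8$.

By Lemma 1, given the past, the runs of a phase are independently misleading with probability at most $3/8$. By Hoeffding's inequality, at least half are misleading with probability at most $e^{-R/32}\le\epsilon^2/68$. With probability at least $3/4$, this happens in no phase.

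In the last phase all lists are blind, so on this event more than half of the outputs are within $r$ of $h$. An output of the required kind then exists. Since two majorities intersect, it is within $3r$ of $h$. This proves (a). ∎

### B.2 From a query learner to an estimator

Let $\mathcal T$ be finite, assume without loss of generality that $\pi>0$, and let $f^*=h\in\mathcal H$.

The procedure below evaluates a bounded number of expectations, each on a fresh block of data. While earlier evaluations are accurate, the integrands are bounded in terms of $\Gamma$ and $\min_t\pi(t)$. Also $P(T=t)\ge\pi(t)/\Gamma$. So for large $n$, uniformly over laws and oracles, all evaluations are accurate to $\epsilon^2$ with probability at least $31/32$. The following error bounds hold on this event.

For a random variable $W$, put $A[W](t)=\mathbb E[W\mathbf 1\{T=t\}]/\pi(t)$. Then $\langle\phi,A[W]\rangle=\mathbb E[\phi(T)W]$, which gives $\|A[W]\|^2\le\Gamma\,\mathbb EW^2$.

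Define $\Sigma u=A[u(T)-e^u(X)]$ on $L^2_0$. Then
$$\langle u',\Sigma u\rangle=\mathbb E\,\mathrm{Cov}(u'(T),u(T)\mid X).$$
By (1), $\Sigma$ is self-adjoint with spectrum in $[\Gamma^{-1},\Gamma]$. One feature call, followed by centering, gives an estimate $\widehat{\Sigma u}$ with error at most $\sqrt\Gamma\epsilon\|u\|+\epsilon^2$.

**Inverting $\Sigma$.** Given $y\in L^2_0$ with $\|y\|\le C$, iterate $u_{j+1}=u_j+(y-\widehat{\Sigma u_j})/\Gamma$ from $u_0=0$. For $\epsilon\le\Gamma^{-2}/2$,
$$\begin{aligned}\|u_{j+1}-\Sigma^{-1}y\|&\le(1-\Gamma^{-2})\|u_j-\Sigma^{-1}y\|+\epsilon\|u_j\|+\epsilon^2\\&\le(1-\Gamma^{-2}/2)\|u_j-\Sigma^{-1}y\|+C\epsilon .\end{aligned}$$
Thus $C\log(1/\epsilon)$ calls determine $\Sigma^{-1}y$ to within $C\epsilon$.

**The warm start.** We have $A[Y-m]=\Sigma h$. Applying the inversion to the centered estimate of $A[Y-\widehat m]$ gives $h_0$ with $\|h_0-h\|\le C\epsilon$.

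Put $\widehat\mu=\widehat m-\widehat e^{\,h_0}$. Since $\mu=m-e^h$ and $|e^{h-h_0}|\le\sqrt\Gamma\|h-h_0\|$, we get $\|\widehat\mu-\mu\|_\infty\le C\epsilon$. The estimate $c_0(t)$ of $\mathbb E[Y-\widehat\mu(X)\mid T=t]$ therefore satisfies $\|c_0-h\|_\infty\le C\epsilon$.

**Answering a query.** Center the query $\phi$, which leaves $\langle h,\phi\rangle$ unchanged. Use the inversion to find $u$ with $\|u\|\le C$ and $\|\Sigma u-\phi\|\le C\epsilon$. Return the estimate of
$$\langle h_0,\phi\rangle+\mathbb E\big[(u(T)-\widehat e^{\,u}(X))(Y-\widehat\mu(X)-h_0(T))\big].$$
This quantity differs from $\langle h,\phi\rangle$ by exactly
$$\langle h-h_0,\Sigma u-\phi\rangle+\mathbb E\big[(e^u-\widehat e^{\,u})(\mu-\widehat\mu+h-h_0)\big].$$
By Cauchy–Schwarz, both terms are at most $C\epsilon^2$ in absolute value.

**Conclusion.** Take a query learner with error $r>S(\mathcal H;C\epsilon,C\epsilon^2,Q)$, and run it three times with fresh randomness. With admissible answers, at least two outputs are within $r$ of $h$ with probability at least $27/32$. In that case, any output within $2r$ of another is within $3r$ of $h$, and we return one. Allowing for inaccurate evaluations, the success probability is at least $26/32>3/4$. This proves (b). ∎

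## C Proof of Theorem 2

**Lemma 2.** *Let a response $Z$ and $N$ functions of $(X,T)$ be bounded by $B_0$, and put $z=\mathbb E[Z\mid X,T]$. Let $\widehat F$ be the least-squares choice among these functions on $n'$ observations, and let $F_\circ$ be any fixed one. Then for $0<\lambda\le1$,*
$$\mathbb E\Big[\|\widehat F-z\|_P^2-\|F_\circ-z\|_P^2-\lambda\|\widehat F-F_\circ\|_P^2\Big]\le\frac{CB_0^2\log(2N)}{\lambda n'} .$$

*Proof.* The variable $G_F=(Z-F)^2-(Z-F_\circ)^2$ has mean $\|F-z\|_P^2-\|F_\circ-z\|_P^2$, and $|G_F|\le4B_0|F-F_\circ|\le8B_0^2$. Apply Bernstein's inequality, a union bound and the AM–GM inequality. With probability at least $1-e^{-y}$, all sample means $\overline G_F$ satisfy
$$\mathbb EG_F-\overline G_F\le\lambda\|F-F_\circ\|_P^2+\frac{CB_0^2(\log N+y)}{\lambda n'} .$$
Use $\overline G_{\widehat F}\le0$ and integrate over $y$. ∎

For $n$ below a constant, the zero estimator proves the theorem. We may thus assume $n\ge4L^2$, so that $n_j\ge n/(8(L-j)^2)$. Fix $f^\circ\in\mathcal F_0$ with $\|f^\circ-f^*\|_\infty\le r_n$, and put $u_j=f^*-f_j$.

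### C.1 Stage 1

Since $\sum_i|g_i|\le1$ and $\|h_i\|\le1$, induction gives $\|v_j-e^{f_j}\|_\infty\le\epsilon$. Condition on the earlier rounds. The response $Y-\widehat m+v_j$ is bounded, and its regression function is
$$z_j=f^*-e^{u_j}+\xi_j(x),\qquad|\xi_j|\le2\epsilon. \tag{3}$$

The function $z_j-f_{j+1}$ equals $u_{j+1}$ plus a function of $x$. Hence $\rho(u_{j+1})\le\|z_j-f_{j+1}\|_P$.

For the comparator $F_\circ=(1-\eta)f_j+\eta f^\circ$,
$$z_j-F_\circ=(1-\eta)(u_j-e^{u_j})-\eta e^{u_j}+\xi_j+\eta(f^*-f^\circ).$$
The first two terms are orthogonal. By (1),
$$\|e^{u_j}\|^2=\|u_j\|_P^2-\rho(u_j)^2\le(\Gamma^2-1)\rho(u_j)^2.$$
Our choice of $\eta$ gives $(1-\eta)^2+\eta^2(\Gamma^2-1)=1-\eta$. Therefore
$$\|z_j-F_\circ\|_P\le\sqrt{1-\eta}\,\rho(u_j)+2\epsilon+r_n .$$

Choose $\lambda\in(0,1/4)$ so small that $(1+\lambda)\frac{1+2\lambda}{1-2\lambda}(1-\eta)\le1-\eta/2$. Apply Lemma 2, together with
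$$\|\widehat F-F_\circ\|_P^2\le2\|\widehat F-z_j\|_P^2+2\|F_\circ-z_j\|_P^2.$$
This yields
$$\mathbb E\rho(u_{j+1})^2\le(1-\eta/2)\,\mathbb E\rho(u_j)^2+C\big(\epsilon^2+(L-j)^2r_n^2\big).$$

We have $\rho(u_0)\le1$ and $(1-\eta/2)^L\le\epsilon^2+r_n^2$, and the series $\sum_ii^2(1-\eta/2)^{i-1}$ converges. Unrolling the recursion and using (1),
$$\mathbb E\|u_L\|^2\le C(\epsilon^2+r_n^2). \tag{4}$$
Stage 1 makes $dL$ calls, so Markov's inequality proves (a).

### C.2 Stage 2

Put $\beta=4\epsilon\sqrt{\lceil K/k\rceil}$. If $\beta>1$ or $w>1$, then (b) follows from (a). So assume $\beta,w\le1$.

In each block, the projection of $p(\cdot\mid x)$ satisfies the constraints that define $\widehat p_x$. Its difference from the chosen element has inner product at most $2\epsilon$ with every point of a $1/2$-net, and so has norm at most $4\epsilon$. Summing squares over the blocks gives
$$|e^\phi(x)-\langle\phi,\widehat p_x\rangle|\le\beta\|\phi\|\quad\text{for all }\phi\in V,\qquad\|\widehat p_x\|\le\sqrt\Gamma+1. \tag{5}$$
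In particular, the candidates $F_f=f-\widehat e[f-f_L]$ are bounded by $C$.

Condition on Stage 1. Let $f^\dagger\in\mathcal F_0^V$ correspond to $f^\circ$, so that $\|f^\dagger-f^*\|_\infty\le r_n+w$. By (3),
$$z_L-F_{f^\dagger}=f^*-f^\dagger+\zeta(x),\qquad\zeta=\xi_L-e^{u_L}+\widehat e[f^\dagger-f_L].$$
By (1) and (5), $\|\zeta\|\le C(\epsilon+\|u_L\|+r_n+w)$.

Put $u=\widehat f-f^\dagger$ and $\Delta=F_{\widehat f}-F_{f^\dagger}=u-\widehat e[u]$. Then $\|u\|\le\sqrt\Gamma\rho(u)\le\sqrt\Gamma\|\Delta\|_P$. Since $u(x,\cdot)\in V$, (5) gives $\|e^\Delta\|\le\beta\|u\|$. As $\zeta$ depends on $x$ alone,
$$\big|\langle\Delta,z_L-F_{f^\dagger}\rangle_P\big|\le\|\Delta\|_P\big(r_n+w+\sqrt\Gamma\beta\|\zeta\|\big).$$

Lemma 2 with $\lambda=1/2$ states that
$$\mathbb E\big[\tfrac12\|\Delta\|_P^2-2\langle\Delta,z_L-F_{f^\dagger}\rangle_P\big]\le Cr_n^2 .$$
Combine the last two displays by the AM–GM inequality, and average over Stage 1 using (4). Since $\beta\le1$,
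$$\mathbb E\|\widehat f-f^*\|^2\le C(r_n^2+w^2+\beta^2\epsilon^2).$$
Markov's inequality proves (b). ∎

## D Proof of Theorem 3

### D.1 Upper bounds

Take $k=\lfloor\log_5(q^{1/3}/2)\rfloor\asymp\log q$. For small $\epsilon$, Stage 1 costs at most $q/2$ calls.

If $\lceil K/k\rceil\le\epsilon^{-2}$, Stage 2 costs at most $\epsilon^{-2}q^{1/3}/2\le q/2$ calls. Otherwise $\epsilon^2\sqrt{\lceil K/k\rceil}>\epsilon$, and we use Stage 1 alone. In either case, Theorem 2 gives
$$M_n\le C\Big(r_n+\min\big\{\epsilon,\ w+\epsilon^2\sqrt{1+K/\log q}\big\}\Big).$$

In setting (i), take $V=L^2_0$ and $w=0$. Setting (iii) needs only Theorem 2(a).

In setting (ii), put
$$J=\big\lceil(\epsilon^{-4}\log q)^{1/(2s+D)}\big\rceil,\qquad\Lambda=(\epsilon^4/\log q)^{s/(2s+D)} .$$
Then
$$J^{-s}\asymp\epsilon^2\sqrt{J^D/\log q}\asymp\Lambda. \tag{6}$$
Let $V$ consist of the centered piecewise polynomials of degree less than $s$ on the grid of $J^D$ cubes. Then $K\le CJ^D$, and Taylor's theorem followed by centering gives $w\le CJ^{-s}$. The bound follows from (6).

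### D.2 Lower bounds

By Theorem 1(a), it suffices to bound $S=S(\mathcal H;a,\theta,Q)$ with $a=\epsilon/8$, $\theta=\epsilon^2/16$ and $Q=q\epsilon^{-5}$. Put $\ell=\log(2Q+1)$. Since $q\ge\epsilon^{-3}$, we have $\ell\asymp\log q$. We always use the warm start $0$.

**Lemma 3.** *Let $\varphi_1,\dots,\varphi_N$ have disjoint supports, with $|\varphi_j|\le1$ and $\|\varphi_j\|^2\ge\nu/N$ for some $\nu>0$. Suppose that*
$$0<\alpha\le a,\qquad\alpha^2\le\theta^2(1+N/\ell)/32,$$
*and that $\mathcal H$ contains $\alpha\sum_j\omega_j\varphi_j$ for every $\omega\in\{\pm1\}^N$. Then $S\ge\alpha\sqrt\nu/2$.*

*Proof.* By Hoeffding's inequality, a Hamming ball of radius $N/4$ contains at most an $e^{-N/8}$ fraction of the cube. Greedy packing gives at least $\max\{2,e^{N/8}\}$ sign vectors at mutual Hamming distance greater than $N/4$. The corresponding functions are more than $\alpha\sqrt\nu$ apart. Draw $h$ uniformly from them.

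The answering rule keeps a function $c$, initially $0$. On a query $\phi$, while $|\langle h-c,\phi\rangle|>\theta$, it adds $\pm\theta\phi$ to $c$, with the sign of $\langle h-c,\phi\rangle$. It then answers $\langle c,\phi\rangle$. Each move decreases $\|h-c\|^2$ by more than $\theta^2$, so there are at most $j_0=\lfloor\alpha^2/\theta^2\rfloor$ moves in total.

Fix the learner's seed. Its output is determined by the query index and sign of each move, and so takes at most $(2Q+1)^{j_0}=e^{j_0\ell}$ values. Each value is within $\alpha\sqrt\nu/2$ of at most one candidate.

If $j_0=0$, the success probability is at most $1/2$. If $j_0\ge1$, then $N/\ell\ge31$, and so $j_0\le N/(16\ell)$. In that case $2e^{j_0\ell}\le e^{2j_0\ell}\le e^{N/8}$, and the success probability is again at most $1/2$. ∎

**Setting (i).** Take $N=\lfloor K/2\rfloor$, $\varphi_j=\mathbf 1_{\{2j\}}-\mathbf 1_{\{2j-1\}}$ and $\nu=2/3$. The largest $\alpha$ allowed by Lemma 3 is of order $B(\epsilon,q)$.

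**Setting (ii).** Fix a nonzero, smooth, centered function $\varphi$ with $|\varphi|\le1$, supported in the open unit cube. Place one rescaled copy in each of the $N=J^D$ grid cubes, so that $\nu=\|\varphi\|^2$. All signed sums with amplitude $\alpha\le J^{-s}/C$ belong to $\mathcal H$.

By (6) and Lemma 3, $S\gtrsim\min\{\epsilon,\Lambda\}$. Using a single cube gives $S\gtrsim\epsilon^2$. Together these yield $S\gtrsim B(\epsilon,q)$.

**Setting (iii).** Draw $h=a\chi_I$ with $I$ uniform among the nonempty sets. Answer $0$ whenever this is admissible, and answer exactly otherwise.

Fix the learner's seed, and consider the queries it makes when all answers are $0$. By Bessel's inequality, each of them has $|\langle a\chi_I,\phi\rangle|>\theta$ for at most $a^2/\theta^2=4/\epsilon^2$ sets $I$. Thus all but at most $4Q/\epsilon^2\le4\epsilon2^D$ sets lead to the same output.

The candidates are $\sqrt2a$ apart, so this output is within $a/2$ of at most one of them. The success probability at radius $a/2$ is therefore at most
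$$\frac{4\epsilon2^D+1}{2^D-1}<\frac34,$$
where we used $2^D\ge\epsilon^{-8}$ and $\epsilon\le\epsilon_0$. Hence $S\ge a/2=\epsilon/16$. ∎
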